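# Description length is the price of safe model explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled examples help people understand a classifier, and they also help people game it. Yan and Zhang (2022) proposed withholding the examples nearest the decision boundary. They analyzed this rule for homogeneous halfspaces on the sphere and asked when safety is achievable in other settings. We answer this for every model class whose prior favors no location for the boundary, including deep networks. If individuals can move a distance $r$, an extra margin of at most $\frac r2(1+L/\kappa)$ keeps every gain from gaming at or below $\kappa$. Here $L$ is the description length of the labels under the prior. The inequality behind this bound is exactly tight, even against all other choices of examples. On the sphere in $\mathbb R^d$, adaptive margins save a further factor of $\sqrt d$. For finite datasets, we give matching bounds for linear models and show that wide neural networks can be much safer to explain.

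## 1 INTRODUCTION

Organizations that automate decisions are increasingly asked to explain them, and they often reply that an explained model can be gamed. Yan and Zhang (2022) made this dispute precise. An organization publishes the labels that its classifier $h^*$ assigns to a set of examples. An individual conditions a prior on these labels. She misreports her features if a change of size at most $r$ raises her chance of acceptance by more than $\kappa$. The largest such gain across the decision boundary is the *boundary certainty*. Their remedy, *margin-distancing*, withholds every example whose margin is at most $\alpha$.

Their guarantees concern homogeneous halfspaces, with a uniform prior and with the whole sphere available as examples. There the version space is a spherical cap, and boundary certainty has a closed form that decreases in $\alpha$. They show that monotonicity can fail if the feature space or the prior changes, and they study real datasets and neural networks by experiment. Their first open question asks for upper bounds in other settings, especially bounds that say whether a target $\kappa$ can be met while keeping a given share of the explanations.

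The apparent obstacle is that the version space of a general model has no usable description. We show that its prior mass is all that one needs. Whenever some individual can game, a slight widening of the margin multiplies this mass by at least $1+\kappa$. If the mass starts at $e^{-L}$, this can happen only $O(L/\kappa)$ times. The same quantity $L$ governs generalization in Occam and PAC-Bayes bounds.

**Our Contributions:**

(1) We prove that margin-distancing works for arbitrary model classes, without monotonicity. Summed over thresholds spaced $r/2$ apart, the boundary certainties total at most $L$ (Theorem 1). The argument also covers local and global surrogate explanations.

(2) On the sphere, we give an adaptive rule whose margins are smaller by a factor of order $\sqrt d$. This yields a bound on the share of explanations withheld (Theorem 2).

(3) We show that the inequality in Theorem 1 cannot be improved. In a class with $D$ parameters it holds with equality, and no equally large explanation does better (Theorem 3).

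(4) For linear models on any $n$ points of margin $\alpha$, we bound the certainty by $O(\frac r\alpha\min\{d,\alpha^{-2}\ln n\})$ and give matching examples (Theorems 4 and 5). For infinitely wide ReLU networks, the bound falls to $r/\alpha$ times logarithmic factors once a few spherical caps are withheld (Theorem 6).

## 2 RELATED WORKS

**Transparency vs Gaming:** We use the model of Yan and Zhang (2022). To our knowledge, no general upper bound on its boundary certainty was known for nonlinear models or for arbitrary datasets. Cohen et al. (2024) let a learner announce a set containing its classifier. They show that the optimal announcement is NP-hard to find, and they compute it for one-dimensional thresholds under uniform priors. Hikri and Rosenfeld (2026) study such sets for max-min agents. Tsirtsis and Gomez-Rodriguez (2020) optimize counterfactual explanations, and Gaikwad (2026) studies the queries needed to extract a classifier that abstains near its boundary.

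**Strategic ML:** Hardt et al. (2016) assume that agents know the classifier. Ghalme et al. (2021) and Bechavod et al. (2022) consider agents who learn it from samples.

**Sources of our techniques:** The prior mass of the version space is a classical complexity measure (Blumer et al., 1987; McAllester, 1999), which Valle-Pérez et al. (2019) apply to deep networks. Bounding it through the margin follows Langford and Shawe-Taylor (2002). The telescoping step of Theorem 1 is region growing (Awerbuch, 1985; Leighton and Rao, 1999). Ratios of volumes of nested sets play a similar role in private estimation (Brown et al., 2021). Proposition 1 uses the idea of randomized smoothing (Cohen et al., 2019).

## 3 PROBLEM FORMULATION

**Gaming:** Features lie in a metric space $(\mathcal X,\rho)$, where infinite distances may encode immutable attributes. Individuals hold a prior $\mathcal U$ on a class $\mathcal H$ of classifiers $\mathcal X\to\{-1,+1\}$. The organization releases the labels of $h^*$ on a set $E$, which leaves the version space
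$$V(E)=\{h\in\mathcal H: h=h^*\text{ on }E\}.$$
Write $Z(E)=\mathcal U(V(E))$, and call $L(E)=\ln(1/Z(E))$ the *description length*. We consider only measurable version spaces with $0<Z(E)<\infty$. The prior is a probability measure, except in the example below and in Theorem 3, where it is flat.

The gain from reporting $x'$ in place of $x$ is
$$\pi_E(x,x')=\Pr\big(h(x')=1\mid V(E)\big)-\Pr\big(h(x)=1\mid V(E)\big).$$
A *pair* always means two points at distance at most $r$. A *boundary pair* also has $h^*(x)\ne h^*(x')$. The boundary certainty $\Pi(E)$ is the supremum of $\pi_E$ over boundary pairs, and $\bar\Pi(E)\ge\Pi(E)$ is the supremum over all pairs. All our upper bounds hold for $\bar\Pi$.

On the sphere $S^{d-1}$, the metric $\rho$ is the angle, we take $r\le1$, and $\mu$ denotes the uniform distribution. We set $\operatorname{sign}(0)=+1$.

**Margin-distancing:** Let $f^*$ be a score with $h^*=\operatorname{sign}f^*$ wherever $f^*\neq0$. Margin-distancing releases $E_\alpha=\{z:|f^*(z)|>\alpha\}$. We abbreviate $Z(E_\alpha)$ to $Z(\alpha)$, and likewise for $L$, $\Pi$ and $\bar\Pi$. In Section 4 the score is scaled to be 1-Lipschitz. On the sphere, the signed distance to the decision boundary is always such a score.

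**The Prior:** Some condition on $\mathcal U$ is needed. If it is supported on finitely many halfspaces, the far labels identify $h^*$, and $\Pi=1$ however small $r$ is. We ask that the prior carry no information about where the boundary lies.

**Assumption 1.** For every pair $(x,x')$ there are bijections $\tau,\tau'$ of $\mathcal X$ such that:

- $\tau x=\tau'x'$;
- neither map moves any point by more than $r/2$;
- $h\mapsto h\circ\tau$ and $h\mapsto h\circ\tau'$ are bijections of $\mathcal H$ that preserve $\mathcal U$.

Every rotation-invariant prior on the sphere qualifies: rotate the plane of $x$ and $x'$ to bring each to their midpoint. This includes the prior of Yan and Zhang. It also includes every network whose first-layer weights are i.i.d. centered Gaussians, independent of the other parameters. Translation-invariant priors on normed spaces qualify as well.

**Policy Goals:** We call $E$ *safe* if $\bar\Pi(E)\le\kappa$, where $0<\kappa<1$. Our question is:

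> For an arbitrary model class, how much must be withheld to make an explanation safe?

**Simple Example:** Take thresholds on the line with a flat prior. Then $Z(\alpha)=2\alpha$, and for $\alpha>r/2$,
$$\Pi(\alpha)=\frac r{2\alpha}=1-\frac{Z(\alpha-r/2)}{Z(\alpha)}.$$
We show next that the last expression is an upper bound for every class. All proofs are in Appendix A.

## 4 GENERAL MODELS

We begin by relating gains to prior mass. For $W\subseteq\mathcal H$, write $W\circ\tau=\{h\circ\tau:h\in W\}$.

**Lemma 1.** *Fix a pair $(x,x')$ and its maps $\tau,\tau'$. Let $\pi$ be its gain when $\mathcal U$ is conditioned on a set $V$.*

*(a) If $V$ contains $W\circ\tau$ and $W\circ\tau'$, then $\mathcal U(W)\le(1-\pi)\,\mathcal U(V)$.*

*(b) If $W$ contains $V\circ\tau^{-1}$ and $V\circ\tau'^{-1}$, then $\mathcal U(W)\ge(1+\pi)\,\mathcal U(V)$.*

This gives our main bound.

**Theorem 1.** *Under Assumption 1, for every 1-Lipschitz score $f^*$ and every $\alpha\ge r/2$,*
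$$\bar\Pi(\alpha)\le1-\frac{Z(\alpha-r/2)}{Z(\alpha)}.\tag{1}$$
*Consequently, for every $\alpha_0\ge0$,*
$$\sum_{k\ge1}\bar\Pi\Big(\alpha_0+\frac{kr}2\Big)\le L(\alpha_0).$$
*In particular, some threshold $\alpha\le\alpha_0+\frac r2\big(1+L(\alpha_0)/\kappa\big)$ is safe.*

Yan and Zhang sought monotonicity in order to run binary search. Theorem 1 gives a safe threshold without any search, though not necessarily the smallest one. If $k$ is uniform in $\{1,\dots,K\}$, then $\alpha_0+kr/2$ is unsafe with probability at most $L(\alpha_0)/(\kappa K)$. The organization need not sample the version space. It need not even know the prior, beyond an upper bound on $L(\alpha_0)$.

Such a bound is available for networks of any depth.

**Corollary 1.** *Let $f_\theta$ be a network on $S^{d-1}$ whose input enters only through a fully connected first layer, with prior $\theta\sim N(0,I_D)$. Suppose that $f^*=f_{\theta^*}$ is 1-Lipschitz, and that $\sup_z|f_\theta(z)-f^*(z)|\le B\|\theta-\theta^*\|_\infty$ whenever $\|\theta-\theta^*\|_\infty\le1$. Then Theorem 1 applies, and for $0<\alpha_0\le B$,*
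$$L(\alpha_0)\le\tfrac12\|\theta^*\|_2^2+D\ln(3B/\alpha_0).$$

Yan and Zhang also ask how to protect other kinds of explanation, such as global ones. The same argument applies to them.

**Corollary 2.** *(a) (Local fidelity regions.) Suppose that Assumption 1 holds and that $h^*$ is constant on the ball of radius $R$ around each of some prototypes. Let $E(s)$ be the union of the balls of radius $s$. Then $\sum_{1\le k\le2R/r}\bar\Pi(E(R-kr/2))\le L(E(R))$.*

*(b) (Global surrogates.) On the sphere with a rotation-invariant prior, publish a surrogate classifier $g$ and the claim that $h^*\in V_\eta=\{h:\mu(h\ne g)\le\eta\}$. Let $\delta$ bound $\mu(g\ne g\circ\tau)$ over plane rotations $\tau$ by angles up to $r/2$. Then the certainties at the tolerances $\eta_0+k\delta$, $k\geq1$, sum to at most $\ln(1/\mathcal U(V_{\eta_0}))$.*

**Adaptive margins:** A rotation of one plane moves a typical point of the sphere by only about $1/\sqrt d$ times its angle. It therefore pays to widen the margin only where a violating pair requires it. Start with $\Delta\equiv0$ and $s=0$, and repeat:

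1. Let $E=\{z:|f^*(z)|>\alpha_0+\Delta(z)\}$. If $E$ is safe, return it.
2. Take a pair with $\pi_E>\kappa$, and let $P$ be the orthogonal projection onto its plane.
3. With $c=(1+s)r/2$, add $c\|Pz\|$ to $\Delta(z)$ and add $c$ to $s$.

**Theorem 2.** *Let $\mathcal U$ be any rotation-invariant prior on classifiers of $S^{d-1}$, and let $f^*$ be 1-Lipschitz. Suppose that $\varepsilon=rL(\alpha_0)/\kappa$ lies in $(0,1/2]$. The procedure returns a safe set after at most $L(\alpha_0)/\ln(1+\kappa)$ updates, and*
$$\mu\big(\Delta>t\varepsilon/\sqrt d\big)\le2e^{-t^2/4}\qquad\text{for all }t>0.$$
*If $\mu(|f^*|\le y)\le Ay\sqrt d$ for all $y>0$, the withheld share is at most*
$$A\alpha_0\sqrt d+2A\varepsilon\sqrt{\ln(1/\varepsilon)}+2\varepsilon.$$

So, up to the margin density $A$ and a logarithm, safety costs a share $rL/\kappa$ of the explanations. For halfspaces we have $A=O(1)$ and $L(\alpha_0)=O(d\ln(3/\alpha_0))$. Taking $\alpha_0=r$ gives the share $\tilde O(rd/\kappa)$. The general bound thus recovers, up to logarithms, the rate given by the exact formula of Yan and Zhang.

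**Optimality:** One might hope that a cleverer choice of examples removes the dependence on model complexity. In general it does not.

Let $\mathcal G$ be the set of functions $\phi:\mathbb R^D\to\mathbb R$ that are nondecreasing in each coordinate and satisfy $\phi(\theta+t\mathbf1)=\phi(\theta)+t$. Examples are averages, minima and maxima of the coordinates. An individual has a mutable score $x\in\mathbb R$ and an immutable group $\phi\in\mathcal G$. The classifiers are
$$h_\theta(x,\phi)=\operatorname{sign}(x-\phi(\theta)),$$
with the flat prior on $\theta$ and the score $f^*=x-\phi(\theta^*)$. Call the $D$ coordinate functions the *base groups*. Margin-distancing withholds a length $2\alpha$ from each.

**Theorem 3.** *This class satisfies Assumption 1. For every $\theta^*$ and every $\alpha>r/2$, inequality (1) is an equality:*
$$\Pi(\alpha)=\bar\Pi(\alpha)=1-\Big(1-\frac r{2\alpha}\Big)^D.$$
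*Moreover, $\Pi(E)\ge\Pi(\alpha)$ for every explanation $E$ that withholds an average length of at most $2\alpha$ from the base groups, whatever it withholds from the other groups.*

For small $\kappa$, every safe explanation of this class therefore needs an average margin of about $rD/(2\kappa)$.

**Individuals who know the release rule:** In the model above, individuals condition only on the labels. One who knew the rule could also learn from the shape of $E$. A random rotation protects against this.

**Proposition 1.** *Let $d\ge4$ be even, let $0<\zeta\le1$, and let $f^*$ be drawn from a rotation-invariant law on 1-Lipschitz scores on $S^{d-1}$. There is an independent random rotation $R$ such that $g=f^*\circ R$ satisfies $|g-f^*|\le\zeta$ everywhere. Conditionally on all of $g$, every pair has gain at most $3r\sqrt d/\zeta$.*

Apply Theorem 1 or 2 to $g$, with $\alpha_0\ge\zeta=3r\sqrt d/\kappa$. The released labels are then true labels of $h^*$, and both kinds of individual are deterred. In Theorem 2 this adds $O(Ard/\kappa)$ to the withheld share.

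## 5 HOMOGENEOUS LINEAR MODELS

Section 4 releases whole regions and certifies most thresholds. For linear models we can handle an arbitrary set of examples and every threshold. Let $\mathcal U$ be uniform on the homogeneous halfspaces, and let $f^*(z)=\langle w^*,z\rangle$ with $\|w^*\|=1$.

**Theorem 4.** *Let $E\subseteq S^{d-1}$ have at most $n$ points, where $2\le n\le\infty$, and suppose $|f^*|\ge\alpha$ on $E$, where $0<\alpha\le1$. Then*
$$\bar\Pi(E)\le\frac{3r}\alpha\min\Big\{d+1,\ \frac{4\ln(2n)}{\alpha^2}\Big\}.$$

Boundary certainty may oscillate with $\alpha$, as Yan and Zhang observed, but on every dataset it stays below this decreasing curve. The next result shows that both terms are needed.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For $0<\alpha\le1/2$ and every integer $1\le m\le e^{1/\alpha}$, there is a dataset of $n=4m$ points in dimension $d=m+2$, all of margin $\alpha$, such that every subset $E$ with $|E|\ge15n/16$ has*
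$$\Pi(E)\ge c\min\Big\{1,\ \frac{r\ln(1+m\alpha^2)}{\alpha^3}\Big\}.$$

This matches Theorem 4 up to constants when $m\le\alpha^{-2}$, and also when $m\ge\alpha^{-3}$. In the second regime, the worst-case margin required for a small $\kappa$ is of order $(r\ln n/\kappa)^{1/3}$.

## 6 NEURAL NETWORK MODELS

Infinitely wide networks have a Gaussian process prior on their scores (Lee et al., 2018). On the sphere, the normalized kernel has the form $\sum_{j\geq 0}a_j\langle x,z\rangle^j$, with $a_j\ge0$ and $\sum_ja_j=1$. Assume that $b^2=\sum_jja_j$ is finite.

Theorem 4 applies in the feature space of any such kernel. But the high-degree terms let the score vary near one point while barely changing elsewhere, and this permits a much better bound. For $0<\beta<1$ and a unit vector $c$, call $\{z:|\langle c,z\rangle|>\beta\}$ a *double cap*.

**Theorem 6.** *Let $f^*$ have RKHS norm at most 1, and take any $n\ge2$ points with $|f^*|\ge\alpha>0$. Put $N=4\ln(2n)/\alpha^2$, and choose $j\geq1$ with $a_j>0$ and $\beta^j\le\alpha/\sqrt N$. Withholding the points in at most $N$ suitably chosen double caps leaves a set $E$ with*
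$$\bar\Pi(E)\le8br\sqrt{N/a_j}.$$

For fixed $\beta$, a double cap has uniform measure exponentially small in $d$. So when the data are spread out, few points are lost.

**Corollary 3.** *For infinitely wide bias-free ReLU networks with $H$ hidden layers, and $\beta=0.95$, Theorem 6 gives*
$$\bar\Pi(E)\le C_H\,r\sqrt N(\ln N)^{5/4}.$$
*On the dataset and classifier of Theorem 5, it withholds $O_H(\alpha^{-2}\ln n)$ points and achieves $\bar\Pi(E)\le C_H\frac r\alpha\operatorname{polylog}(n/\alpha)$. Under any prior, releasing more than half of that dataset forces $\bar\Pi(E)\ge c\min\{1,r/\alpha\}$.*

Take $m=\lceil\alpha^{-3}\rceil$ with $\alpha$ small, and consider explanations that keep almost all of this dataset. If individuals believe that the model is linear, the certainty is at least of order $\min\{1,r/\alpha^3\}$. If they believe that it is a wide network, it can be made $\tilde O(r/\alpha)$, which is the smallest $\bar\Pi$ that any prior allows, up to logarithms.

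## 7 CONCLUSION

We have shown that a model whose labels have a short description can be explained safely, whatever its architecture. The bounds are informative when $rL/\kappa$ is small, and Theorems 3 and 5 show that a restriction of this kind is unavoidable in general.

Several questions remain: 1) Theorems 2 and 6 need a violating pair in each round. When can one be found efficiently? 2) Does Theorem 6 hold at moderate finite width? 3) The class in Theorem 3 was built to be extremal. Which natural architectures pay the full description length?

## A Proofs

Let $\gamma$ be the standard Gaussian measure, and let $\xi\sim N(0,1)$ have density $\gamma_1$. We use the following standard facts.

**Fact 1** (Brunn–Minkowski; see Gardner, 2002). For nonempty compact $S,T\subset\mathbb R^D$, we have $\operatorname{vol}(S+T)^{1/D}\ge\operatorname{vol}(S)^{1/D}+\operatorname{vol}(T)^{1/D}$.

**Fact 2** (Brascamp and Lieb, 1976). A standard Gaussian conditioned on a convex set of positive measure has covariance at most $I$.

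**Fact 3** (Prékopa and Grünbaum; see Lovász and Vempala, 2007). Marginals of log-concave densities are log-concave. A real log-concave variable is at most its mean with probability at least $1/e$.

**Fact 4.** If $S=-S$, then $\gamma(v+S)\ge e^{-\|v\|^2/2}\gamma(S)$. For $y\geq0$, $\Pr(|\xi|>y)\le e^{-y^2/2}$. For $y\ge1$, $\gamma_1(y)/(2y)\le\Pr(\xi>y)\le\gamma_1(y)/y$.

### A.1 Section 4 Proofs

**Proof of Lemma 1.** Let $c=\tau x=\tau'x'$ and $p(z)=\Pr(h(z)=1\mid V)$.

(a) Split $W$ into $W^+$ and $W^-$ according to the label of $c$. The members of $W^+\circ\tau$ lie in $V$ and accept $x$. The members of $W^-\circ\tau'$ lie in $V$ and reject $x'$. Both maps preserve $\mathcal U$, so
$$\mathcal U(W)\le\big(p(x)+1-p(x')\big)\,\mathcal U(V)=(1-\pi)\,\mathcal U(V).$$

(b) The members of $\{h\in V:h(x)=-1\}\circ\tau^{-1}$ reject $c$. The members of $\{h\in V:h(x')=1\}\circ\tau'^{-1}$ accept $c$. These are disjoint subsets of $W$, with total mass $(1-p(x)+p(x'))\,\mathcal U(V)$. ∎

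**Proof of Theorem 1.** Fix a pair, and let $h\in V(E_{\alpha-r/2})$ and $z\in E_\alpha$. Since $f^*$ is 1-Lipschitz, $h^*(z)f^*(\tau z)>\alpha-r/2\ge0$. So $\tau z\in E_{\alpha-r/2}$, and $h(\tau z)=h^*(\tau z)=h^*(z)$. Hence $h\circ\tau\in V(E_\alpha)$, and the same holds for $\tau'$. Lemma 1(a) gives (1). This part does not require $\mathcal U$ to have finite mass.

Put $\alpha_k=\alpha_0+kr/2$. By (1) and the inequality $1-y\le\ln(1/y)$,
$$\bar\Pi(\alpha_k)\le L(\alpha_{k-1})-L(\alpha_k).$$
The sum telescopes, and $L\ge0$. Hence at most $L(\alpha_0)/\kappa$ of these thresholds are unsafe. ∎

**Proof of Corollary 1.** Rotating the input rotates each row of the first layer, which preserves the prior. Let $\delta=\alpha_0/B\le1$. Every $\theta\in\theta^*+[-\delta,\delta]^D$ lies in $V(E_{\alpha_0})$. By Fact 4, this cube has mass at least $e^{-\|\theta^*\|^2/2}(2\delta\gamma_1(1))^D$, and $2\gamma_1(1)>1/3$. ∎

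**Proof of Corollary 2.** In (a), the maps $\tau,\tau'$ send each ball of radius $s$ into the concentric ball of radius $s+r/2$. So $V(E(s+r/2))\circ\tau\subseteq V(E(s))$ whenever $s+r/2\le R$, and likewise for $\tau'$.

In (b), invariance of $\mu$ gives $\mu(h\circ\tau\ne g)\le\mu(h\ne g)+\mu(g\circ\tau\ne g)$. So $V_\eta\circ\tau\subseteq V_{\eta+\delta}$, and likewise for $\tau'$.

In both cases, apply Lemma 1(a) and telescope as before. ∎

**Proof of Theorem 2.** Consider one update, from $(\Delta,s,E)$ to $(\Delta',s',E')$. The function $\Delta$ is a nonnegative combination of functions $\|P_iz\|$ with total weight $s$, so it is $s$-Lipschitz.

Let $R$ rotate the plane of the violating pair by an angle of at most $r/2$. It carries $z$ along an arc of length at most $\frac r2\|Pz\|$. For $z\in E'$ with label $y$,
$$yf^*(Rz)-\Delta(Rz)\ge yf^*(z)-\Delta(z)-(1+s)\tfrac r2\|Pz\|=yf^*(z)-\Delta'(z)>\alpha_0.$$
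So $Rz$ lies in $E$ and has label $y$. Hence $V(E)\circ R\subseteq V(E')$. Taking $R=\tau^{-1}$ and $R=\tau'^{-1}$, Lemma 1(b) gives $Z(E')\ge(1+\kappa)Z(E)$.

Since $Z\le1$, the number of updates satisfies $k\le L(\alpha_0)/\ln(1+\kappa)\le L(\alpha_0)/(\kappa\ln2)$. Each update multiplies $1+s$ by $1+r/2$. So at the end
$$s\le e^{kr/2}-1\le e^{\varepsilon/(2\ln2)}-1\le\varepsilon,$$
where the last step uses $\varepsilon\le1/2$.

For a projection $P$ of rank two and $z\sim\mu$,
$$\mathbb E\|Pz\|^{2l}=\frac{l!}{\frac d2(\frac d2+1)\cdots(\frac d2+l-1)}\le l!\Big(\frac2d\Big)^l.$$
Summing the exponential series gives $\mathbb E\exp(d\|Pz\|^2/4)\le2$. The function $\Delta/\varepsilon$ is at most a convex combination of such norms. By Jensen's inequality, $\mathbb E\exp(d\Delta^2/(4\varepsilon^2))\le2$, and Markov's inequality gives the tail bound.

A withheld point has either $\Delta>t\varepsilon/\sqrt d$ or $|f^*|\le\alpha_0+t\varepsilon/\sqrt d$. Taking $t=2\sqrt{\ln(1/\varepsilon)}$ proves the last claim. ∎

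**Proof of Theorem 3.** Shifting all scores by $t$ turns $h_\theta$ into $h_{\theta-t\mathbf1}$, so Assumption 1 holds. Every $\phi\in\mathcal G$ is 1-Lipschitz in $\|\cdot\|_\infty$, and $\mathcal G$ contains the coordinates. Hence $V(E_\alpha)=\theta^*+[-\alpha,\alpha]^D$, and (1) reads $\bar\Pi(\alpha)\le1-(1-\frac r{2\alpha})^D$. It remains to prove that this value is a lower bound on $\Pi(E)$ for every $E$ in the statement, including $E_\alpha$.

*The version space.* Let $E^+$ and $E^-$ be the released positive and negative examples. Both are nonempty. Define
$$F_+(\theta)=\sup_{(x,\phi)\in E^+}(\phi(\theta)-x),\qquad F_-(\theta)=\inf_{(x,\phi)\in E^-}(\phi(\theta)-x).$$
We have $F_+(\theta^*)\le0\le F_-(\theta^*)$. It follows that both functions are finite and belong to $\mathcal G$.

A level set of a function in $\mathcal G$ meets each line in direction $\mathbf1$ exactly once, so it is null. Thus $V(E)$ agrees up to a null set with the closed set $K=\{F_+\le0\le F_-\}$.

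On $K$, the coordinate $\theta_i$ lies between the released negatives and the released positives of base group $i$. That gap is withheld. So $K$ lies in a box whose average side is at most $2\alpha$, and the AM–GM inequality gives $\operatorname{vol}(K)^{1/D}\le2\alpha$.

*A vulnerable pair.* Choose $a\in[0,1]$ such that $F=aF_++(1-a)F_-$ vanishes at $\theta^*$. Then $F\in\mathcal G$ is a group whose true threshold is 0. In this group, take $x=-ar$ and $x'=(1-a)r$. Their gain $\pi$ is the posterior probability that $x<F(\theta)\le x'$.

If $a>0$, this is a boundary pair. If $a=0$, it is a limit of boundary pairs, and $F(\theta)$ has no atoms. In either case $\Pi(E)\ge\pi$.

*Its gain.* Along a line in direction $\mathbf1$, the function $g=F_--F_+$ is constant, and we use $F$ as the coordinate. The line meets $K$ in
$$\{-ag\le F\le(1-a)g\},$$
which has length $\max\{g,0\}$. The part outside $[x,x']$ has length $\max\{g-r,0\}$. This is also the length in which the line meets
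$$K'=\{F_+\le-r/2,\ F_-\ge r/2\}.$$
By Fubini's theorem, $1-\pi=\operatorname{vol}(K')/\operatorname{vol}(K)$.

If $K'$ is empty, we are done. Otherwise, the Lipschitz property gives $K'+[-r/2,r/2]^D\subseteq K$. Fact 1 then gives $\operatorname{vol}(K')^{1/D}\le\operatorname{vol}(K)^{1/D}-r$. Hence
$$1-\pi\le\Big(1-\frac r{\operatorname{vol}(K)^{1/D}}\Big)^D\le\Big(1-\frac r{2\alpha}\Big)^D.\qquad∎$$

**Proof of Proposition 1.** Since $d$ is even, there is a skew-symmetric orthogonal matrix. Let $J$ be its conjugate by a uniformly random orthogonal matrix. Independently, draw $\vartheta\in[0,\zeta]$ with density proportional to $\sin^{d-2}\vartheta$. The rotation $R=(\cos\vartheta)I+(\sin\vartheta)J$ moves every point by the angle $\vartheta$, so $|g-f^*|\le\zeta$.

For each $x$, the vector $Jx$ is uniform on the unit sphere of $x^\perp$. So $R^{-1}x$ is uniform on the cap $C_x$ of radius $\zeta$ around $x$. By invariance of the law of $f^*$, the function $g$ is independent of $R$. Since $f^*(x)=g(R^{-1}x)$, the gain of a pair given $g$ is at most $\operatorname{vol}(C_x\setminus C_{x'})/\operatorname{vol}(C_x)$.

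Consider the orbits of the rotations of the plane of the pair. An orbit that meets $C_x$ does so in one arc, which crosses the central section of $C_x$ orthogonally. At most a length $r$ of that arc lies outside $C_{x'}$. The ratio is therefore at most
$$r\,\frac{|S^{d-3}|\int_0^\zeta\sin^{d-3}t\,dt}{|S^{d-2}|\int_0^\zeta\sin^{d-2}t\,dt}\le r\sqrt{\frac d{2\pi}}\cdot\frac{2\pi}\zeta\le\frac{3r\sqrt d}\zeta.$$
For the ratio of integrals, we used that at least half of the upper integral comes from $[\zeta/2,\zeta]$, where $\sin t\ge\zeta/\pi$. ∎

### A.2 Section 5 Proofs

We state two lemmas in a form that also serves Section 6. Let $\varphi$ map $\mathcal X$ to the unit vectors of a Hilbert space, and let the prior on scores be $f(z)=\langle w,\varphi(z)\rangle$ with $w$ standard Gaussian. Linear models are the case $\varphi(z)=z$.

If the space is infinite-dimensional, then $E$ will be finite. We then project all vectors onto the span of the features of $E$ and of the pair under study. This preserves the relevant scores and does not increase norms, so we may work in finite dimension.

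Up to a null set, the version space is the convex cone
$$K=\{w:h^*(z)\langle w,\varphi(z)\rangle\ge0\text{ for all }z\in E\}.$$
Expectations below are under $\gamma$ conditioned on $K$. Put $M=\|\mathbb Ew\|$ and $Q=1+M^2$.

**Lemma 2.** *We have $M^2\le2L(E)$, and in dimension $d$ also $M^2\le d$. Suppose that $|E|\le n$ with $n\ge2$, and that some $w^*$ with $\|w^*\|\le1$ classifies $E$ correctly with margin at least $\alpha\in(0,1]$. Then $Q\le1+2L(E)\le4\ln(2n)/\alpha^2$.*

*Proof.* For $v=\mathbb Ew$, Jensen's inequality gives $e^{M^2}\le\mathbb Ee^{\langle v,w\rangle}\le e^{L(E)+M^2/2}$, so $M^2\le2L(E)$. Conditioning on a cone does not change the law of $\|w\|$, so $M^2\le\mathbb E\|w\|^2=d$.

Let $t=\sqrt{2\ln(2n)}$ and $S=\{w:|\langle w,\varphi(z)\rangle|\le t\text{ for all }z\in E\}$. A union bound gives $\gamma(S)\ge1/2$. Also $(t/\alpha)w^*+S\subseteq K$. By Fact 4, $L(E)\le\ln(2n)/\alpha^2+\ln2$. Finally, $1+2\ln2\le2\ln(2n)/\alpha^2$. ∎

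Define the flip probability
$$\chi_E(x,x')=\Pr\big(f(x)<0\le f(x')\mid K\big),$$
which is at least $\pi_E(x,x')$.

**Lemma 3.** *Suppose that $\langle u,\varphi(x)\rangle=\langle u,\varphi(x')\rangle=1$, and that $v+u$ and $v-u$ lie in $K$. With $\delta=\|\varphi(x')-\varphi(x)\|$,*
$$\chi_E(x,x')\le\frac\delta2\Big(3\|v\|Q+\|u\|\sqrt Q\Big).$$

*Proof.* Let $a\in K$, and let $g\ge0$ be Lipschitz. For $t\ge0$ we have $K+ta\subseteq K$, so
$$\int_Kg(w+ta)e^{-\|w+ta\|^2/2}\,dw\le\int_Kg(w)e^{-\|w\|^2/2}\,dw.$$
Differentiating at $t=0^+$, by dominated convergence, gives
$$\mathbb E[\partial_ag]\le\mathbb E[g\,\langle w,a\rangle].\tag{2}$$

Put $Y=\max\{f(x')-f(x),0\}$ and $G=\min\{\max\{f(x'),0\},Y\}$. Moving $w$ along $u$ raises $f(x)$ and $f(x')$ at unit rate. So almost everywhere
$$\partial_uY=0,\qquad\partial_uG=\mathbf1\{f(x)<0<f(x')\}.$$
Apply (2) to $(g,a)=(G,v+u)$ and to $(g,a)=(Y-G,v-u)$, and add:
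$$2\chi_E+\mathbb E[\partial_vY]\le\mathbb E\big[Y\langle w,v\rangle+(2G-Y)\langle w,u\rangle\big].$$
Here $|\partial_vY|\le\delta\|v\|$ and $|2G-Y|\le Y$.

By Fact 2, $\mathbb EY^2\le\delta^2Q$ and $\mathbb E\langle w,v\rangle^2\le\|v\|^2Q$. Taking $g=1$ and $a=v\pm u$ in (2) gives $|\mathbb E\langle w,u\rangle|\le\mathbb E\langle w,v\rangle\le M\|v\|$. With Fact 2, this yields
$$\big(\mathbb E\langle w,u\rangle^2\big)^{1/2}\le\|u\|+\|v\|\sqrt Q.$$
By Cauchy–Schwarz,
$$2\chi_E\le\delta\|v\|+\delta\sqrt Q\big(2\|v\|\sqrt Q+\|u\|\big).$$
The claim follows because $Q\ge1$. ∎

**Proof of Theorem 4.** Take a pair at angle $\vartheta\le r$, with spherical midpoint $c$. Set $u=c/\cos(\vartheta/2)$ and $v=\|u\|w^*/\alpha$. Then $\langle u,x\rangle=\langle u,x'\rangle=1$ and $\|u\|\le1.2$. For $z\in E$,
$$h^*(z)\langle v,z\rangle\ge\|u\|\ge|\langle u,z\rangle|,$$
so $v\pm u\in K$. Lemma 3 gives $\chi_E\le\frac r2\cdot1.2\cdot4Q/\alpha\le3rQ/\alpha$. Lemma 2 bounds $Q$. ∎

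**Proof of Theorem 5.** In this proof, $c$ and $C$ are positive absolute constants that may change from line to line.

*Construction.* Let $w^*=e_1$ and $c_0=\sqrt{(1-\alpha^2)/2}$, and put $a=\alpha/c_0\in[\alpha,2\alpha]$. The dataset consists of the unit vectors
$$\sigma\alpha e_1+c_0(e_2+\sigma'e_{i+2}),\qquad\sigma,\sigma'\in\{\pm1\},\quad1\le i\le m,$$
with labels $\sigma$. Write $w=(s,t,u_1,\dots,u_m)$. The four points with index $i$ impose the four constraints $\pm u_i\le as\pm t$.

Call $i$ *complete* if all four points are released. At least $3m/4$ indices are complete, so $|t|<as$ almost surely. The boundary pair $\mp\sin(r/2)e_1+\cos(r/2)e_2$ therefore has gain
$$\Pr\big(|t|\le s\tan(r/2)\big).$$

*Concentration of $t$.* Fix $s$ and put $y=as$. The conditional density of $t$ is proportional to $e^{-t^2/2}\prod_iG_i(t)$, where $G_i(t)$ is the Gaussian measure of the interval allowed for $u_i$. By Fact 3, this density is log-concave.

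At $t=0$, each interval contains $[-y,y]$. Its finite endpoints are at $\pm y$ and move at unit speed with $t$. So the one-sided derivatives of $\ln G_i$ at 0 have absolute value at most
$$\lambda(y)=\frac{2\gamma_1(y)}{\Pr(|\xi|\le y)}.$$
For a complete index, the interval is $|u_i|\le y-|t|$, so $\ln G_i$ decreases at exactly this rate on both sides of 0.

The log-density thus decreases away from 0 at rate at least $(\frac{3m}4-\frac m4)\lambda(y)$. By concavity, it does so everywhere. Hence $\Pr(|t|>\ell\mid s)\le e^{-\ell m\lambda(y)/2}$ for all $\ell\geq0$.

Since $\Pr(|\xi|\le y)\le\min\{1,2y\gamma_1(0)\}$, we have
$$y\lambda(y)\ge\omega(y):=\tfrac12\max\{1,y\}\,e^{-y^2/2},$$
and $\omega$ is decreasing. Also $s\tan(r/2)\ge ry/(4\alpha)$. By Fact 3, $y\le a\,\mathbb Es\le aM$ with probability at least $1/e$. Therefore
$$\Pi(E)\ge\frac1e\Big(1-\exp\Big(-\frac r{8\alpha}\,m\,\omega(aM)\Big)\Big).$$
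It remains to prove that
$$m\,\omega(aM)\ge c\,\alpha^{-2}\ln(1+m\alpha^2).\tag{3}$$

*Case 1: $m\alpha^2\le4$.* Lemma 2 gives $a^2M^2\le4\alpha^2(m+2)\le18$, so $\omega(aM)\ge c$. Since $m\ge\alpha^{-2}\ln(1+m\alpha^2)$, (3) follows.

*Case 2: $m\alpha^2>4$.* Define $y_0$ by $\Pr(|\xi|>y_0)=1/(m\alpha^2)$. Then $y_0\ge1$, and Fact 4 gives
$$c\ln(1+m\alpha^2)\le y_0^2\le2\ln m\le2/\alpha.$$
Put $s_0=(y_0+1/y_0)/a$. The cone $K$ contains the event
$$\{s\ge s_0,\quad|t|\le1/y_0,\quad|u_i|\le y_0\text{ for all }i\}.$$
Its prior mass is at least
$$\frac{\gamma_1(s_0)}{2s_0}\cdot\frac1{3y_0}\cdot e^{-2/\alpha^2}.$$
Since $s_0y_0\le C/\alpha^2$, we obtain $L(E)\le s_0^2/2+C/\alpha^2$. By Lemma 2, $a^2M^2\le2a^2L(E)\le y_0^2+C$. Using Fact 4 once more,
$$\omega(aM)\ge c\,y_0e^{-y_0^2/2}\ge c\,y_0^2\Pr(|\xi|>y_0)=\frac{c\,y_0^2}{m\alpha^2}.$$
This proves (3). ∎

### A.3 Section 6 Proofs

**Proof of Theorem 6.** Use the features $\varphi(z)=(\sqrt{a_l}\,z^{\otimes l})_{l\ge0}$, and write $f^*=\langle w^*,\varphi\rangle$ with $\|w^*\|\le1$. Since $1-t^l\le l(1-t)$ on $[-1,1]$, every pair has $\|\varphi(x)-\varphi(x')\|\le br$.

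Put $\kappa_0=8br\sqrt{N/a_j}$. Because $b^2\ge ja_j$, the claim is trivial unless $jr^2\le4$. In that case $\cos^j(r/2)\ge1-jr^2/8\ge1/2$.

*Protecting one pair.* Take a pair at angle $\vartheta$, with midpoint $c$. Let $E'$ be any subset of the data that avoids the double cap at $c$. Set
$$u=\frac{c^{\otimes j}}{\sqrt{a_j}\cos^j(\vartheta/2)},\qquad v=\frac{2w^*}{\sqrt N},$$
where $u$ lies in the $j$-th component of the feature space. Then $\|u\|\le2/\sqrt{a_j}$ and $\langle u,\varphi(x)\rangle=\langle u,\varphi(x')\rangle=1$. For $z\in E'$,
$$|\langle u,\varphi(z)\rangle|\le2\beta^j\le2\alpha/\sqrt N\le h^*(z)\langle v,\varphi(z)\rangle.$$
So Lemma 3 applies, and $Q\le N$ by Lemma 2. This gives
$$\chi_{E'}(x,x')\le br\big(3\sqrt N+\sqrt{N/a_j}\big)\le\kappa_0/2.$$

*Protecting all pairs.* Start with $E$ equal to the whole dataset. While some pair has $\chi_E>\kappa_0$, delete the double cap at its midpoint to obtain $E'$. Since $V(E)\subseteq V(E')$, for this pair
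$$\kappa_0Z(E)<\chi_E\,Z(E)\le\chi_{E'}\,Z(E')\le\tfrac12\kappa_0Z(E').$$
Each deletion therefore at least doubles the mass of the version space. By Lemma 2, the initial mass is at least $e^{-N/2}$. So the process stops within $N$ deletions, and then $\bar\Pi(E)\le\kappa_0$. ∎

**Proof of Corollary 3.** The kernel is the $H$-fold composition of
$$k_1(t)=\frac1\pi\Big(\sqrt{1-t^2}+t(\pi-\arccos t)\Big)$$
(Cho and Saul, 2009). We have $k_1(1)=k_1'(1)=1$, so $b=1$.

Also $k_1(0)=1/\pi$, $k_1'(0)=1/2$ and $k_1''(t)=1/(\pi\sqrt{1-t^2})$. So the Taylor coefficients of $k_1$ are nonnegative, and the coefficient of even degree $j\geq2$ is at least $cj^{-5/2}$. Each further composition with $k_1$ retains at least half of every coefficient. Hence $a_1\ge2^{-H}$, and $a_j\ge c\,2^{-H}j^{-5/2}$ for even $j\geq2$.

Let $j$ be the least even integer with $0.95^j\le1/N$, and note that $1/N\le\alpha/\sqrt N$. Then $j=O(\ln N)$, which proves the first claim.

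On the dataset of Theorem 5, the score $\sqrt{a_1}\langle e_1,z\rangle$ has RKHS norm at most 1 and margin $\sqrt{a_1}\,\alpha$. So $N=O_H(\alpha^{-2}\ln n)$. Two data points with different $(i,\sigma')$ have inner product at most $(1+\alpha^2)/2\le5/8$. Two points in the same half of a double cap have inner product above $2(0.95)^2-1>0.8$. Each double cap therefore holds at most four data points, which proves the second claim.

Finally, suppose that more than half of the dataset is released. Then for some $(i,\sigma')$, the points with both values of $\sigma$ are released. They have opposite labels and lie at angle $2\arcsin\alpha$. Along the arc between them, the posterior probability of acceptance goes from 0 to 1. Some step of length at most $r$ therefore has gain at least $1/\lceil2\arcsin(\alpha)/r\rceil$. ∎
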